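# Metric Regularity of Piecewise Linear Quasidifferentiable Systems: Exact Conditions and Complexity Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational complexity of metric regularity for systems of $l$ equations and $m$ inequalities in $n$ unknowns, when the constraints are piecewise linear and are given by the rational vertices of their quasidifferentials at the reference point. The problem is solvable in polynomial time for $l+m\le2$. It is coNP-complete for all fixed $l,m$ with $l+m\ge3$, and for every fixed value of $n-l\ge0$. In general it is $\Pi_2^p$-complete. Hence, unless NP = coNP, Dolgopolik's quasidifferential Mangasarian–Fromovitz constraint qualification cannot be improved to a necessary and sufficient condition whose failure still has short certificates. We also show that approximating the norm of metric regularity is NP-hard for one equation satisfying this constraint qualification, and that Mordukhovich stationarity of signed sums of absolute values of linear functions, with a linear term, is $\Sigma_2^p$-complete.

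## 1. Introduction

A system of equations and inequalities is metrically regular if the distance to its solution set is controlled by the residual, uniformly under small changes of the right-hand side [8, 9]. Conditions for this property in terms of quasidifferentials [3] were given by Uderzo [16] and improved by Dolgopolik [5], who obtained two results of different kinds. The condition of [5, Theorem 1] is exact in finite dimensions, when the residuals are Hadamard quasidifferentiable. It requires that *for every* nearby point and right-hand side with nonzero residual *there exist* a suitable element of a superdifferential. The constraint qualification of [5, Theorem 2], called q.d.-MFCQ, involves the quasidifferentials at one point only, but it is not necessary.

Our goal is to find out how far the advantages of these two conditions can be combined. We work with piecewise linear systems. They are determined locally by their quasidifferentials at the reference point, and any general point-based criterion has to cover them.

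For at most two constraints we obtain an exact criterion that, like q.d.-MFCQ, is checked by linear programming. For three constraints the problem is already coNP-complete, even if two of them are linear. For an unrestricted number of constraints it is complete for the class $\Pi_2^p$, the second level of the polynomial hierarchy, even if each constraint has at most two linear pieces. So, unless NP = coNP, the alternation of quantifiers in [5, Theorem 1] cannot be removed. The alternation does disappear when the number of constraints, or the number of unknowns minus the number of equations, is fixed.

The closest earlier results known to us concern the first level of the hierarchy. A piecewise affine map between spaces of equal dimension is open exactly when it is coherently oriented [12] (see also [6]), and recognizing P-matrices is coNP-complete [2]. Thus the case of square systems of equations is essentially known. NP- or coNP-hardness is also known for local optimality and the existence of local minimizers in quadratic programming [1, 11], for stationarity tests for piecewise affine functions [15], and for injectivity and surjectivity of ReLU networks [7]. We are not aware of an earlier second-level lower bound for metric regularity, or of the threshold between two and three constraints.

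Our constructions borrow two ideas. The three-constraint example belongs to the family of exponentially long parametric linear programs [10], whose ability to encode NP-hard problems was shown by Disser and Skutella [4]. It uses a weighted sum of iterated tent maps, as in [18]. The exclusion of unwanted local minimizers by an integrality argument follows Ahmadi and Zhang [1].

Section 2 describes the problem and collects auxiliary facts. Exact conditions and upper bounds are obtained in Section 3, and the main lower bounds in Section 4.

## 2. Piecewise Linear Quasidifferentiable Systems

Let $V_j,W_j\subset\mathbb Q^n$ be nonempty finite sets, and put
$$
f_j(x)=\max_{v^*\in V_j}\langle v^*,x\rangle+\min_{w^*\in W_j}\langle w^*,x\rangle,\qquad 1\le j\le l+m. \tag{1}
$$
Denote by $V_j(x)$ and $W_j(x)$ the sets on which the maximum and the minimum are attained. Then $[\operatorname{co}V_j(x),\operatorname{co}W_j(x)]$ is an outer semicontinuous quasidifferential mapping of $f_j$, equal to $[\operatorname{co}V_j,\operatorname{co}W_j]$ at the origin. One has $f_j(x+h)=f_j(x)+f_j'(x,h)$ for small $h$. The function $-f_j$ has the form (1) with the sets $-W_j$ and $-V_j$.

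Consider the system
$$
f_j(x)=y_j\quad(1\le j\le l),\qquad f_j(x)\le y_j\quad(l<j\le l+m). \tag{2}
$$
Put $F=(f_1,\dots,f_{l+m})$, $\Phi(x)=F(x)+\{0\}\times\mathbb R^m_+$ and $\psi_y(x)=d(y,\Phi(x))$. Norms are Euclidean unless stated otherwise. We call (2) *regular* if $\Phi$ is metrically regular near $(0,0)$. By positive homogeneity this means that for some $K>0$
$$
d(x,\Phi^{-1}(y))\le K\psi_y(x)\qquad\forall x,y. \tag{3}
$$
The infimum of such $K$ is the *norm of metric regularity*.

Let **MR** be the problem of deciding whether (2) is regular, given $l$, $m$ and the lists $V_j,W_j$ in binary. A rational vector is *short* if its binary length is bounded by a fixed polynomial in the input length. Recall that $\Pi_2^p$ consists of the problems of the form "for every short $a$ there is a short $b$ such that a polynomial-time test accepts", and that $\Sigma_2^p$ consists of their complements.

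**Remark 1.** By [5, Proposition 1], q.d.-MFCQ at the origin consists of two requirements. The first is linear independence of the sets $\operatorname{co}(V_j+W_j)$, $j\le l$, that is,
$$
0\notin\operatorname{co}\bigcup_{j\le l}\epsilon_j(V_j+W_j)\qquad\forall\epsilon\in\{-1,1\}^l .
$$
The second is the existence of a vector orthogonal to $V_j+W_j$ for $j\le l$ and having negative inner product with all elements of $V_j+W_j$ for $j>l$. Thus q.d.-MFCQ is decided by at most $2^l+1$ linear programs. It can be checked in polynomial time for fixed $l$, and it belongs to coNP in general.

Put $\Lambda=\mathbb R^l\times\mathbb R^m_+$ and $L_\lambda=\sum_j\lambda_jf_j$.

**Definition 1.** A point $x$ is *critical* if it is a local minimizer of $L_\lambda$ for some $\lambda\in\Lambda\setminus\{0\}$. Such a $\lambda$ is an *abnormal multiplier*.

The next lemma is the piecewise linear case of the standard slope and coderivative criteria [5, 8, 9]. We prove it in the local form that we need.

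**Lemma 1.** *There is $c>0$ with the following property: if the closed ball $B(x,\psi_y(x)/c)$ contains no critical point, then it meets $\Phi^{-1}(y)$. System (2) is regular if and only if it has no critical points.*

*Proof.* If $x$ is not critical, the continuous function $\lambda\mapsto\min_{|h|\le1}\langle\lambda,F'(x,h)\rangle$ is negative on the unit vectors of $\Lambda$. There are finitely many maps $F'(x,\cdot)$. Hence this function is less than $-c$ on these vectors, with $c>0$ independent of $x$.

Let $x'$ minimize $\psi_y+c|\cdot-x|$. Then $x'\in B(x,\psi_y(x)/c)$. Let $\rho\in\Lambda$ have the coordinates $f_j(x')-y_j$ for $j\le l$ and $\max\{f_j(x')-y_j,0\}$ for $j>l$, so that $\psi_y(x')=|\rho|$. If $\rho\ne0$, then
$$
\psi_y'(x',h)=\langle\rho/|\rho|,F'(x',h)\rangle .
$$
For a noncritical $x'$ this is less than $-c$ for some $|h|\le1$, which contradicts minimality. This proves the first claim, and regularity in the absence of critical points.

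Now let $x$ be critical with multiplier $\lambda$, and put $y=F(x)-\varepsilon\lambda$ with $\varepsilon>0$. Every $x'\in\Phi^{-1}(y)$ satisfies $L_\lambda(x')\le\langle\lambda,y\rangle<L_\lambda(x)$. So $\Phi^{-1}(y)$ misses a neighbourhood of $x$ that does not depend on $\varepsilon$, while $\psi_y(x)\le\varepsilon|\lambda|$. Thus (3) fails. ∎

For $m=0$ the proof also shows that (2) is regular if and only if $F$ is an open map.

Replacing some $f_j$ by $-f_j$, one can assume that a given multiplier is nonnegative. The usual quasidifferential condition for a minimum [3] then takes the following form.

**Lemma 2.** *Let $\lambda\ge0$. If*
$$
0\in\sum_j\lambda_j(\operatorname{co}V_j+w_j^*)\qquad\forall\,(w_j^*)\in\prod_jW_j(x), \tag{4}
$$
*then $L_\lambda\ge0$ near $x$. The point $x$ is a local minimizer of $L_\lambda$ if and only if (4) holds and $L_\lambda(x)=0$.*

*Proof.* For each tuple in (4), the support function of the corresponding set majorizes $L_\lambda$ and agrees with it at $x$. Near $x$, the function $L_\lambda$ is the minimum of these support functions. Condition (4) says that they are all nonnegative. This proves the first claim and sufficiency.

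Conversely, a local minimizer $x$ of $L_\lambda$ is a local, hence global, minimizer of each of these support functions. The minimum value of a sublinear function is zero, which proves necessity. ∎

Consider the hyperplanes orthogonal to the differences of two distinct vectors from the same set $V_j$ or $W_j$. They partition $\mathbb R^n$ into relatively open polyhedral cones, called *cells*. The map $F$ and all maps $F'(x,\cdot)$ are linear on the closure of each cell. Moreover, $F'(x,\cdot)$ depends only on the cell containing $x$. Thus all points of a cell have the same abnormal multipliers, and we may speak of critical cells.

We use the polynomial solvability of linear programming and the following fact [13, Theorem 10.2]: a rational polyhedron defined by any number of short inequalities is generated by short points and rays.

**Lemma 3.** *Every critical cell contains a short point and has a short abnormal multiplier.*

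*Proof.* A cell is given by homogeneous equations and strict inequalities. Replacing "$>0$" by "$\ge1$" gives a nonempty polyhedron, which contains a short point $x$.

The abnormal multipliers at $x$, together with zero, form the cone
$$
\{\lambda\in\Lambda:\ \langle\lambda,F'(x,h)\rangle\ge0\ \ \forall h\}.
$$
It suffices to let $h$ run through short generators of the closures of the cells. So this cone is defined by short inequalities and has a short nonzero generator. ∎

## 3. Exact Conditions for Metric Regularity

### 3.1. Systems with One or Two Constraints

We start with a test for the existence of a local minimizer that does not enumerate the cells.

**Proposition 1.** *Let $f$ have the form (1) with sets $V,W$, and put $W^0=\{w^*\in W:0\in\operatorname{co}V+w^*\}$. Then $f$ has a local minimizer if and only if, for some $w_0^*\in W^0$, the following system has a solution:*
$$
\langle v^*+w_0^*,x\rangle\le0\quad(v^*\in V),\qquad
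\langle w^*-w_0^*,x\rangle\ge1\quad(w^*\in W\setminus W^0). \tag{5}
$$

*Proof.* If $x$ is a local minimizer, then $f(x)=0$ and $W(x)\subseteq W^0$ by Lemma 2. For any $w_0^*\in W(x)$, a large positive multiple of $x$ solves (5).

Conversely, (5) gives $f(x)\le0$ and $W(x)\subseteq W^0$. By Lemma 2, $f\ge0$ near $x$. ∎

For one constraint, regularity is decided by applying this test to $f_1$, and also to $-f_1$ in the case of an equation. For two constraints we must also find the multiplier. Given $w_1^*\in W_1$ and $w_2^*\in W_2$, put
$$
T(w_1^*,w_2^*)=\big\{\tau\in[0,1]:\ 0\in\tau(\operatorname{co}V_1+w_1^*)+(1-\tau)(\operatorname{co}V_2+w_2^*)\big\}.
$$
This is the set of possible total weights of the first list when zero is written as a convex combination of the lists $V_1+w_1^*$ and $V_2+w_2^*$. So it is empty or a closed interval whose endpoints are found by linear programming. Let $T(f_1,f_2)$ be the set of all these endpoints.

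**Theorem 1.** *Let $l+m=2$. System (2) fails to be regular if and only if there are $\epsilon\in\{-1,1\}^2\cap\Lambda$ and $\tau\in T(\epsilon_1f_1,\epsilon_2f_2)$ such that $\tau\epsilon_1f_1+(1-\tau)\epsilon_2f_2$ has a local minimizer. Consequently, MR is solvable in polynomial time for $l+m\le2$.*

*Proof.* Sufficiency follows from Lemma 1. Conversely, let $x$ be critical. After changing signs and scaling, its multiplier is $(\tau_0,1-\tau_0)$ with $\tau_0\in[0,1]$. Let $J$ be the intersection of the intervals $T(w_1^*,w_2^*)$ over $W_1(x)\times W_2(x)$.

By Lemma 2, $\tau_0\in J$, and $\tau f_1+(1-\tau)f_2\ge0$ near $x$ for every $\tau\in J$. The affine function $\tau\mapsto\tau f_1(x)+(1-\tau)f_2(x)$ is therefore nonnegative on $J$, and it vanishes at $\tau_0$. Hence it vanishes at an endpoint $\tau$ of $J$. This endpoint belongs to $T(f_1,f_2)$, and $x$ is a local minimizer of $\tau f_1+(1-\tau)f_2$.

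There are polynomially many endpoints. Each function to be tested has the form (1) with lists of polynomial size, so Proposition 1 applies. ∎

**Example 1.** In [5], q.d.-MFCQ is shown to fail for the equation $|x_1|-|x_2|=y$ and for the system $|x_1|-x_2=y_1$, $x_1\le y_2$. Their regularity is verified there by a case analysis over a neighbourhood. For the equation, take $V=\{(\pm1,0)\}$ and $W=\{(0,\pm1)\}$. Then $W^0$ is empty for both $f$ and $-f$. For the system, all the sets $T(w_1^*,w_2^*)$ are empty: the second coordinate forces $\tau=0$, and then the first coordinate equals $1$. In both cases regularity follows from the data at the origin.

### 3.2. Systems with More Constraints

We next bound the complexity of the general problem from above.

**Proposition 2.** *MR belongs to $\Pi_2^p$. For fixed $l+m$ it belongs to coNP.*

*Proof.* By Lemmas 1–3, the system is not regular exactly when there are short $x$ and $\lambda\in\Lambda\setminus\{0\}$ such that $L_\lambda(x)=0$ and, after the appropriate sign changes, (4) holds. For a given tuple, the inclusion in (4) is a linear feasibility problem of polynomial size. For fixed $l+m$ there are polynomially many tuples. ∎

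The quantifier over tuples can also be eliminated when $n-l$ is fixed, because the set of critical points cannot be too small. The proof uses the familiar device of lifting segments that avoid a set of codimension two.

**Proposition 3.** *If $n\ge l$ and (2) is not regular, then there is a critical cell of dimension at least $l-1$.*

*Proof.* Suppose that all critical cells have dimension at most $l-2$. Then $F_0=(f_1,\dots,f_l)$ maps the critical points into a finite union $\Sigma\subset\mathbb R^l$ of subspaces of dimension at most $l-2$. On each $n$-dimensional cell $F_0$ has rank $l$, since otherwise that cell would be critical. So the closed set $F_0^{-1}(\Sigma)$ is nowhere dense.

Take $x$ and $y=(y^0,y^1)\in\mathbb R^l\times\mathbb R^m$ such that the segment $[F_0(x),y^0]$ misses $\Sigma$. Such pairs are dense: if $F_0(x)\notin\Sigma$, the excluded points $y^0$ lie in finitely many subspaces of dimension at most $l-1$.

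Put $y_\tau=F(x)+\tau(y-F(x))$, and let $c$ be as in Lemma 1. By compactness there is a largest $\tau\in[0,1]$ for which some $x_\tau\in\Phi^{-1}(y_\tau)$ satisfies $c|x_\tau-x|\le\tau|y-F(x)|$. Since $F_0(x_\tau)\notin\Sigma$, a neighbourhood of $x_\tau$ has no critical points. Also,
$$
\psi_{y_{\tau'}}(x_\tau)\le(\tau'-\tau)|y-F(x)|\qquad(\tau'>\tau).
$$
If $\tau<1$, Lemma 1 would allow us to increase $\tau$. Thus $\tau=1$ and
$$
c\,d(x,\Phi^{-1}(y))\le|y-F(x)|.
$$
By density, compactness and closedness of the graph of $\Phi$, this holds for all $x$ and $y$. The last paragraph of the proof of Lemma 1 then excludes critical points, a contradiction. ∎

The bound $l-1$ is attained by the equations with $F(x)=(x_1,\dots,x_{l-1},|x_l|+\dots+|x_n|)$.

**Theorem 2.** *For every fixed value of $n-l\ge0$, with $m$ unrestricted, MR is coNP-complete.*

*Proof.* By Proposition 3 and Lemma 3, a nonregular system has a short critical point $x$, with a short multiplier $\lambda$, in a cell of codimension at most $n-l+1$. The normals of the $H$ hyperplanes through $x$ span a space of dimension at most $n-l+1$. So these hyperplanes cut $\mathbb R^n$ into at most $(H+1)^{n-l+1}$ regions. The regions can be listed in polynomial time by inserting the hyperplanes one at a time and solving linear programs. On each region $L_\lambda'(x,\cdot)$ is linear, and its nonnegativity is checked by one more linear program. This proves membership in coNP.

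Hardness follows from two known results. A piecewise affine map of a Euclidean space into itself is open if and only if the determinants of its pieces with full-dimensional domains have the same nonzero sign [12, Section 2.3]. Deciding whether all principal minors of a rational matrix $M$ are positive is coNP-complete [2]. The determinants of the pieces of
$$
(x,u)\mapsto\big((\min\{x_i,u_i\})_i,\ u-Mx\big)
$$
are exactly $1$ and the principal minors of $M$. This gives hardness for $n=l$ and $m=0$. Adding unknowns on which nothing depends gives every larger value of $n-l$. ∎

## 4. Lower Bounds

We encode truth values by $\pm1$, with $1$ meaning true. All formulas are in conjunctive normal form with three literals per clause.

### 4.1. Systems with Three Constraints

We first show that three constraints can have one ray of abnormal multipliers for each satisfying assignment of a formula.

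**Proposition 4.** *From a formula $\mathcal F$ one can construct in polynomial time a function $f(t,s,\xi)$ of the form (1), with integer coefficients bounded by an absolute constant, that has the following property. The abnormal multipliers of the system*
$$
t=y_1,\qquad s=y_2,\qquad f(t,s,\xi)=y_3
$$
*form exactly as many rays as $\mathcal F$ has satisfying assignments, and all their coordinates are positive.*

*Proof.* Number the Boolean variables $0,\dots,k-1$. Let $\xi=(q_1,\dots,q_k,\omega_1,\omega_2)$, and introduce the linear functions
$$
z_0=s,\qquad z_i=16q_i-q_{i+1}\quad(1\le i\le k),
$$
where $q_{k+1}=0$. The map $q\mapsto(z_1,\dots,z_k)$ is invertible, and $q_1=\sum_{i=1}^k16^{-i}z_i$. Put
$$
e_i=z_i-8|z_{i-1}|+8t,\qquad \nu=\max\{0,-e_1,\dots,-e_k\},\qquad g=q_1-s+\nu .
$$
The function $g$ is a maximum of $2k+1$ linear functions.

For a clause $C$, let $S_C$ be the sum of its literals, with variable $i$ read as $z_i$ and its negation as $-z_i$. Let $r$ be the maximum of the linear functions $\pm z_i-2t$ $(1\le i\le k)$ and $-S_C-2t$ $(C\in\mathcal F)$. Define
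$$
f=g+|\omega_1|-\max\{0,\ r+|\omega_2|\}.
$$
This function has the required form and size.

For $\sigma=(\sigma_0,\dots,\sigma_{k-1})\in\{-1,1\}^k$ set
$$
\mu_k=16^{-k},\qquad \mu_i=16^{-i}+8\sigma_i\mu_{i+1}\quad(1\le i<k).
$$
Backward induction gives $0<\mu_i<2\cdot16^{-i}$. Hence $\sum_i\mu_i<2/15$, and the numbers $\alpha_\sigma=8\sum_i\mu_i$ and $\beta_\sigma=1-8\sigma_0\mu_1$ lie in $(0,2)$. The recursion yields
$$
\sum_{i=1}^k\mu_i(z_i-8\sigma_{i-1}z_{i-1})=q_1-8\sigma_0\mu_1s .
$$
Therefore the function $G_\sigma=g+\alpha_\sigma t+\beta_\sigma s$ can be written as
$$
G_\sigma=\sum_{i=1}^k\mu_i(e_i+\nu)+8\sum_{i=1}^k\mu_i\big(|z_{i-1}|-\sigma_{i-1}z_{i-1}\big)+\Big(1-\sum_{i=1}^k\mu_i\Big)\nu .
$$
All terms are nonnegative. So $G_\sigma\ge0$, with equality exactly when
$$
z_i=8|z_{i-1}|-8t,\qquad \sigma_{i-1}z_{i-1}\ge0\qquad(1\le i\le k). \tag{6}
$$

Suppose that $\sigma$ satisfies $\mathcal F$. Put $t=1$, $\omega_1=\omega_2=0$, $z_k=0$, and successively $z_{i-1}=\sigma_{i-1}(1+z_i/8)$. Then (6) holds and $3/4<\sigma_iz_i<5/4$ for $i<k$. Every clause has $S_C>3/4-5/2>-2$, so $r<0$. Near this point,
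$$
f+\alpha_\sigma t+\beta_\sigma s=G_\sigma+|\omega_1|\ge0, \tag{7}
$$
with equality at the point itself. Thus $(\alpha_\sigma,\beta_\sigma,1)$ is an abnormal multiplier. If $\sigma'$ gives the same multiplier, then $G_{\sigma'}=G_\sigma$ vanishes at this point, and (6) forces $\sigma'=\sigma$.

Conversely, let $x=(t,s,\xi)$ be a local minimizer of $\lambda_1t+\lambda_2s+\lambda_3f$ with $\lambda\ne0$. A nonzero linear function has no local minimizer, so $\lambda_3\ne0$. Increasing $|\omega_1|$ shows that $\lambda_3>0$, and we may take $\lambda_3=1$. Then $\xi$ is a local minimizer of $f(t,s,\cdot)$.

Increasing $|\omega_2|$ shows that $r+|\omega_2|<0$ at $x$. Hence $f=g+|\omega_1|$ near $x$, and by convexity $q$ is a global minimizer of $g(t,s,\cdot)$. For the given $t$ and $z_0=s$, the recursion in (6) has a solution. Choose $\sigma$ according to its signs. Then the minimum of $G_\sigma(t,s,\cdot)$ is zero, so $x$ itself satisfies (6).

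Since $r<0$, we have $t>0$ and $|z_i|<2t$ for $1\le i\le k$. Consequently,
$$
\sigma_{i-1}z_{i-1}=t+z_i/8>3t/4 .
$$
A clause violated by $\sigma$ would have $S_C<-9t/4$, contrary to $r<0$. So $\sigma$ satisfies $\mathcal F$.

Finally, vary $(t,s)$ slightly and determine $z$ by the recursion. The signs do not change, so $G_\sigma$ remains zero. Along these points $L_\lambda$ equals $(\lambda_1-\alpha_\sigma)t+(\lambda_2-\beta_\sigma)s$ plus a constant. Local minimality gives $\lambda=(\alpha_\sigma,\beta_\sigma,1)$. ∎

**Theorem 3.** *For all fixed $l,m$ with $l+m\ge3$, MR is coNP-complete. This remains true if all constraints but one are linear and the coefficients are integers bounded by an absolute constant.*

*Proof.* Membership is given by Proposition 2. By Lemma 1, the system in Proposition 4 is regular exactly when $\mathcal F$ is unsatisfiable. Its abnormal multipliers are positive, so the same holds if any of its equations are replaced by inequalities. Further constraints can be added by taking new unknowns as their left-hand sides, since the multipliers of these constraints must vanish. ∎

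**Remark 2.** The difference between two and three constraints is also visible without complexity assumptions. For a formula with no clauses, Proposition 4 gives a system described by $O(k)$ vectors with $2^k$ isolated rays of abnormal multipliers. For two constraints, the proof of Theorem 1 shows that each isolated ray comes from one of polynomially many endpoints.

The same construction shows that the best constant in (3) is hard to estimate, even when q.d.-MFCQ guarantees that it is finite.

**Theorem 4.** *Fix $\delta\in(0,1)$. For a single equation of the form (2) satisfying q.d.-MFCQ, it is NP-hard to approximate the norm of metric regularity within the factor $2^{N^{1-\delta}}$, where $N$ is the input length.*

*Proof.* Take $f$ from Proposition 4, and put $\varepsilon=2^{-E}$ with a positive integer $E$. Define
$$
f_\varepsilon(t,s,\xi,\omega_0)=f(\varepsilon t,\varepsilon s,\xi)+\varepsilon\omega_0 .
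$$
All vectors in the sum of its two lists have last coordinate $\varepsilon$, so q.d.-MFCQ holds. Let $K_\varepsilon$ be the norm of metric regularity. Below, $P_1$ and $P_2$ are polynomials in the size of $\mathcal F$ that do not depend on $E$.

Suppose that $\mathcal F$ is unsatisfiable. The proof of Proposition 4 shows that no function $f(t,s,\cdot)$ has a local minimizer. So at each $x$ there is a direction $h=(0,0,h_\xi)$ with $f'(x,h)<0$. We can choose $h$ among short integer generators of the intersections of the closed cells with $\{t=s=0\}$. Then $|h|\le2^{P_1}$ and $f'(x,h)\le-1$. The variable $\omega_1$ provides ascent at rate $1$. The minimization argument of Lemma 1 gives $K_\varepsilon\le2^{P_1}$.

Suppose that $\mathcal F$ is satisfiable. By (7) and the bounds $\alpha_\sigma,\beta_\sigma<2$, there is a point $x$ with $f_\varepsilon(x+h)\ge f_\varepsilon(x)-3\varepsilon|h|$ for small $h$. Taking $y$ slightly below $f_\varepsilon(x)$ in (3), we get $K_\varepsilon\ge1/(3\varepsilon)>2^{E-2}$.

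The input length is at most $EP_2$. Choose a polynomially bounded $E$ with $E-2>P_1+2(EP_2)^{1-\delta}$. An approximation within the stated factor then distinguishes the two cases. ∎

### 4.2. General Systems

We use the following $\Pi_2^p$-complete problem [14, 17]. Given a formula $\mathcal F$ in $k$ variables and $p\le k$, decide whether every $\sigma\in\{-1,1\}^p$ extends to a satisfying assignment $v\in\{-1,1\}^k$. If so, call the instance *true*.

**Proposition 5.** *From $(\mathcal F,p)$ one can construct in polynomial time a function $\varphi=\varphi_1+\dots+\varphi_r$, where each $\varphi_j$ is $\langle b_j,\cdot\rangle$ or $\pm|\langle b_j,\cdot\rangle|$ with an integer vector $b_j$, $\|b_j\|_1\le4$, such that:*

1. *if the instance is false, then $\varphi$ has a local minimizer;*
2. *if it is true, then for all $x$ and $\eta\in\mathbb R$ there is $x'$ with $\varphi(x')=\eta$ and $\|x'-x\|_\infty\le|\varphi(x)-\eta|$.*

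*Proof.* In this proof we use the maximum norm. Write $z=(t,v)\in\mathbb R\times\mathbb R^k$. Call the points $(1,v)$ with $v\in\{-1,1\}^k$ *vertices*. They generate the cone $Q=\{z:|v_i|\le t\ \forall i\}$.

For a clause $C$, let $a_1,a_2,a_3$ be its literals, read as linear functions $\pm v_i$, and let $S=a_1+a_2+a_3$. Put
$$
\pi_C(z)=5t-S-|S-t|-|a_1-a_2|-|a_1-a_3|-|a_2-a_3| .
$$
At a vertex this equals $0$ if $S\in\{3,1,-1\}$ and $4$ if $S=-3$. For $\sigma\in\{-1,1\}^p$ define the concave function
$$
\chi_\sigma(z)=\sum_C\pi_C(z)+\sum_{i=1}^p(t-\sigma_iv_i)-t .
$$
Its value at each vertex is an odd integer. It is $-1$ if $v$ is a satisfying extension of $\sigma$, and at least $1$ otherwise. If $\mathcal F$ has $M$ clauses, then $\chi_\sigma$ is Lipschitz with constant $\kappa-1$, where $\kappa=18M+2p+2$.

The convex function
$$
\rho(z)=\sum_{i=1}^k\big(|v_i-t|+|v_i+t|-2t\big)=2\sum_{i=1}^k\big(\max\{|v_i|,|t|\}-t\big)
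$$
vanishes on $Q$. Raising $t$ to $\max_i|v_i|$ shows that $\rho(z)\ge d(z,Q)$ outside $Q$. Put $g_\sigma=\chi_\sigma+\kappa\rho$.

Introduce further variables $s,\omega\in\mathbb R$ and $u\in\mathbb R^p$, and define
$$
\varphi=|\omega|+\sum_C\pi_C(z)+(p-1)t+\kappa\rho(z)+\sum_{i=1}^p\big(|u_i-s|+|u_i+s|-s-|u_i+v_i|\big).
$$
Writing integer multiples as repeated summands gives the required form. Since $-|u_i+v_i|=\min_{\sigma_i=\pm1}(-\sigma_iu_i-\sigma_iv_i)$, we have
$$
\varphi=|\omega|+\min_{\sigma\in\{-1,1\}^p}\big(g_\sigma(z)+\gamma_\sigma(s,u)\big), \tag{8}
$$
where
$$
\gamma_\sigma(s,u)=\sum_{i=1}^p\big(2\max\{|u_i|,|s|\}-s-\sigma_iu_i\big)\ge0 .
$$

Suppose that some $\sigma$ has no satisfying extension. By concavity and homogeneity, $\chi_\sigma\ge0$ on $Q$. The Lipschitz bound then gives $g_\sigma\ge0$ everywhere. Near the point $z=0$, $\omega=0$, $s=1$, $u=\sigma$, the sign of $u_i+v_i$ is $\sigma_i$, so $\varphi=|\omega|+g_\sigma+\gamma_\sigma\ge0$ there. At the point itself $\varphi=0$. This proves the first claim.

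Now suppose that the instance is true. We show that for all $\sigma$ and $z$ there is a unit vector $h$ with $g_\sigma'(z,h)\le-1$. There are three cases.

1. Let $z\notin Q$, and let $h$ be the unit vector pointing to a nearest point of $Q$. By convexity, $\rho'(z,h)\le-\rho(z)/d(z,Q)\le-1$. Hence $g_\sigma'(z,h)\le(\kappa-1)-\kappa=-1$.

2. Let $z=0$. Take for $h$ the vertex given by a satisfying extension of $\sigma$.

3. Let $z\in Q\setminus\{0\}$, so that $t>0$. Replace each absolute value in $\chi_\sigma$ by a linear piece that is active at $z$. This gives a linear function $\theta\ge\chi_\sigma$ with $\theta(z)=\chi_\sigma(z)$. The replacement preserves parity at integer points, so $\theta$ is odd at every vertex. If $\theta(h)\le-1$ at some vertex $h$, then this $h$ works, because $z+\alpha h\in Q$ for $\alpha\ge0$. Otherwise $\theta\ge1$ at all vertices, so $g_\sigma(z)=\theta(z)\ge t$. Then $h=-z/t$ works by homogeneity.

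By (8), at every point $\varphi$ has a unit direction with derivative at most $-1$. Increasing $|\omega|$ gives a unit direction with derivative $1$. So for $0<c<1$, every minimizer $x'$ of $|\varphi-\eta|+c\|\cdot-x\|_\infty$ satisfies $\varphi(x')=\eta$ and $c\|x'-x\|_\infty\le|\varphi(x)-\eta|$. Letting $c\to1$ and using compactness proves the second claim. ∎

**Theorem 5.** *MR is $\Pi_2^p$-complete. It is $\Pi_2^p$-hard both for systems of equations and for systems of inequalities, even under the following two restrictions:*

1. *each $f_j$ is a maximum or a minimum of at most two linear functions, with integer coefficients bounded by an absolute constant;*
2. *either the system is not regular, or for all $x$ and $y$*
$$
d_\infty(x,\Phi^{-1}(y))\le5\Big(\sum_{j\le l}|f_j(x)-y_j|+\sum_{j>l}\max\{f_j(x)-y_j,0\}\Big), \tag{9}
$$
*where $d_\infty$ is the distance in the maximum norm.*

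*Proof.* Membership is given by Proposition 2. Take $\varphi$ from Proposition 5, add unknowns $\xi_1,\dots,\xi_r$, and put
$$
f_j(x,\xi)=\varphi_j(x)-\xi_j\quad(1\le j\le r),\qquad f_{r+1}(x,\xi)=\xi_1+\dots+\xi_r .
$$
These functions satisfy the first restriction, and their sum is $\varphi$. If the instance is false, then $(1,\dots,1)$ is an abnormal multiplier, both for equations and for inequalities.

Suppose that the instance is true, and consider first the equations. Given $(x,\xi)$ and $y$, put $R=\|F(x,\xi)-y\|_1$. Then $|\varphi(x)-\sum_jy_j|\le R$. Choose $x'$ with $\varphi(x')=\sum_jy_j$ and $\|x'-x\|_\infty\le R$, and set $\xi_j'=\varphi_j(x')-y_j$. Then $F(x',\xi')=y$ and
$$
|\xi_j'-\xi_j|\le|\varphi_j(x')-\varphi_j(x)|+|f_j(x,\xi)-y_j|\le5R .
$$
This is (9). For inequalities, apply this estimate with $y_j$ replaced by $\min\{y_j,f_j(x,\xi)\}$. ∎

We can now state precisely what limits an improvement of q.d.-MFCQ. Call a condition on the lists $V_j,W_j$ *universal* if it says that a polynomial-time test accepts the lists together with every short auxiliary vector. Call it *existential* if it says that the test accepts for some such vector. By Remark 1, q.d.-MFCQ is universal, and for fixed $l$ it is existential as well.

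**Corollary 1.** *Suppose that* NP ≠ coNP. *Then no universal condition is necessary and sufficient for the regularity of all systems (2). No existential condition is necessary and sufficient even for three constraints.*

*Proof.* A condition of the first kind would give $\mathrm{NP}\subseteq\Pi_2^p\subseteq\mathrm{coNP}$ by Theorem 5. A condition of the second kind would give $\mathrm{coNP}\subseteq\mathrm{NP}$ by Theorem 3. ∎

Finally, Proposition 5 adds to the comparison of optimality conditions made in [5, Section 4]. Let $\partial_M$ denote the Mordukhovich subdifferential, that is, the outer limit of the Fréchet subdifferentials $\widehat\partial$.

**Corollary 2.** *For functions $\varphi(x)=\langle a,x\rangle+\sum_j\pm|\langle b_j,x\rangle|$ with rational data, deciding whether $0\in\partial_M\varphi(0)$ is $\Sigma_2^p$-complete.*

*Proof.* The map $\widehat\partial\varphi$ has finitely many values, all closed, and it is constant along open rays from the origin. Hence $\partial_M\varphi(0)=\bigcup_x\widehat\partial\varphi(x)$. Also, $0\in\widehat\partial\varphi(x)$ exactly when $\varphi'(x,\cdot)\ge0$, that is, when $x$ is a local minimizer. So hardness follows from Proposition 5, since in its second case $\varphi$ has no local minimizer.

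Apply the argument of Lemma 3 to the hyperplanes $b_j^\perp$. It shows that a local minimizer exists if and only if there is a short $x$ with $\varphi'(x,h)\ge0$ for all short $h$. This proves membership. ∎

For the same functions, the quasidifferential condition for a minimum at the origin is equivalent to $\varphi\ge0$, and so it belongs to coNP. In this class it is thus both sharper than Mordukhovich stationarity and, unless NP = coNP, of strictly lower complexity.
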